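\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\SN}{\mathcal{S}_N}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Smoothness Needed to Expand Functions of Matrices in Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of a matrix with Jordan blocks of size at most $m$ is defined once the function has $m-1$ derivatives, but its Chebyshev expansion needs about $2m$. We ask whether another polynomial expansion $\sum\varphi_n(f)p_n$, used for all $m$, can do better. Smoothness is measured on the H\"older scale, and convergence is required uniformly over eigenvalues in $[-1,1]$. When $\deg p_n=n$, we determine all optimal trade-offs between smoothness, block size and convergence rate. They are attained by fractional differences of Chebyshev polynomials, and the factor $2$ persists for large $m$. When $\deg p_n\le n+d$, we prove that the best factor is exactly $2^{1/(d+1)}$. If $d$ may tend to infinity with $n$, however slowly, then $m+3$ derivatives suffice.
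\end{abstract}

\section{Introduction}

We consider the evaluation of $f(A)$, where $A$ is a real square matrix with spectrum in $[-1,1]$ and $f$ has only finitely many derivatives. If the largest Jordan block of $A$ has size $m$, then $f(A)$ is defined for every $f\in C^{m-1}$ \cite[Chapter 1]{higham}. A standard way to approximate it is to write $f=\sum\varphi_n(f)p_n$ with fixed polynomials $p_n$, and to substitute $A$ in the partial sums. This requires no knowledge of the Jordan form, and the accuracy is improved by adding terms to those already computed.

Sharon and Shkolnisky \cite{ss} analyzed this method for the Chebyshev polynomials $T_n$. They proved convergence when $f^{(2m-2)}$ is absolutely continuous and $f^{(2m-1)}$ has bounded variation, which is about twice the smoothness needed to define $f(A)$. The loss comes from eigenvalues near $\pm1$. The same doubling is known for Chebyshev, Legendre and general Jacobi expansions in Sobolev norms \cite{cq,xu}. Derivatives up to a \emph{prescribed} order can be approximated without this loss by using generalized Jacobi or Sobolev orthogonal polynomials \cite{gsw,xu}, but the expansion then depends on that order. The combinations $T_n-T_{n-2}$ and $(1-x^2)T_n$ are used in spectral methods to impose boundary conditions \cite{heinrichs,shen}, and Zhang and Boyd \cite{zb} compare their truncation errors for functions with endpoint singularities. In the theory of bases, the $T_n$ form a basis of $C^\infty[-1,1]$ \cite{mityagin}. No sequence with $\deg p_n=n$ is a Schauder basis of $C[-1,1]$ \cite{faber}, and the optimal growth of the degrees in that space is $(1+\varepsilon)n$ \cite{privalov,skopina}. We have not found in this literature a lower bound on the loss, as a function of $m$, that applies to all expansions.

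\subsection*{Our contribution}

We ask whether the factor $2$ belongs to the Chebyshev polynomials or to polynomial expansions in general. For a given expansion, let $\sigma(m)$ be the infimum of the $s$ such that the expansion of every $f\in C^s$ converges on Jordan blocks of size $m$, uniformly over eigenvalues in $[-1,1]$. The expansion may be any biorthogonal system, but it is the same for all $m$.

The answer depends on the degrees. Suppose first that $\deg p_n=n$. We show that for every expansion there is a number $\gamma\ge1$ such that
\[
\sigma(m)\ge\max\Big\{m-1,\ 2(m-1)-\gamma,\ \frac{m+\gamma-2}{2}\Big\},\qquad m=1,2,\ldots
\]
For each $\gamma\ge1$, equality holds for all $m$ when the $p_n$ are the differences of order $\gamma$ of the Chebyshev polynomials. We prove the corresponding statement for every algebraic convergence rate. In particular, the Chebyshev expansion is not optimal, but the factor $2$ cannot be lowered.

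Now allow $\deg p_n\le n+d$, so that the $N$th partial sum has degree at most $N+d$. We prove that the least possible value of $\liminf_m\sigma(m)/m$ is $2^{1/(d+1)}$. Thus a single additional degree lowers the factor from $2$ to $\sqrt2$. No bounded $d$ lowers it to $1$, while any $d=d(n)\to\infty$ does. Table~\ref{tab:results} collects these results. They concern worst-case smoothness, and we make no claims about rounding errors or the cost of computing the coefficients.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
The degrees & Every expansion satisfies & Some expansion satisfies \\ \hline\hline
$\deg p_n=n$ & $\sigma(m)\ge 2m-3-2\sigma(1)$ & $\sigma(1)=0$, and $\sigma(m)=2m-3$ for $m\ge2$\\ \hline
$\deg p_n\le n+d$ & $\sigma(m)\ge 2^{1/(d+1)}(m-1)-C$ & $\sigma(m)\le 2^{1/(d+1)}(m-1)+4$\\ \hline
$\deg p_n\le n+\omega(n)$ & $\sigma(m)\ge m-1$ & $\sigma(m)\le m+3$
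\end{tabular}
\caption{Smoothness thresholds for Jordan blocks of size $m$, for expansions with $\sigma(1)<\infty$. The constant $C$ depends only on $d$ and $\sigma(1)$, and $\omega$ is any nondecreasing unbounded sequence of nonnegative integers.}
\label{tab:results}
\end{table}

\subsection*{The structure of the paper}

Section~\ref{sec:background} contains the notation and the basic inequalities. Section~\ref{sec:main} defines the thresholds, states the main results and proves the lower bounds. Section~\ref{sec:examples} gives examples. The remaining proofs are in Appendix~\ref{apx}.

\section{Background and notation}\label{sec:background}

We write $\Pol$ for the real polynomials and $\Pol_N$ for those of degree at most $N$. The Chebyshev polynomials and coefficients are given by
\[
T_n(\cos\theta)=\cos n\theta,\qquad \alpha_n[f]=\frac2\pi\int_0^\pi f(\cos\theta)\cos n\theta\,d\theta .
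\]
For a polynomial $p=\sum c_kT_k$ we put $\abs{p}_*=\sum\abs{c_k}$. The notation $k\equiv n$ means that $k$ and $n$ have the same parity.

For an integer $s\ge0$, the norm of $C^s=C^s[-1,1]$ is $\norm f_s=\max_{r\le s}\sup\abs{f^{(r)}}$. For other $s>0$ we add to $\norm f_{\lfloor s\rfloor}$ the H\"older seminorm of $f^{(\lfloor s\rfloor)}$ with exponent $s-\lfloor s\rfloor$. Bounds for such $s$ follow from those for integers by the interpolation inequality $\norm f_{r+a}\le C\norm f_r^{1-a}\norm f_{r+1}^a$, $0<a<1$. The closure of $\Pol$ in $C^s$ contains $C^{s'}$ for all $s'>s$, and equals $C^s$ when $s$ is an integer. The letter $j$ always denotes a nonnegative integer. Positive constants $c,C$ may depend on the expansion and on the orders of smoothness.

Let $\rho_n(\theta)=\abs{\sin\theta}+1/n$. We use the following classical inequalities, see \cite{dl,ds}.

\begin{theorem}[Markov, Bernstein, Dzyadyk]\label{thm:classical}
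Let $p\in\Pol_n$, $n\ge1$. Then
\[
\norm p_s\le Cn^{2s}\norm p_0,\qquad \abs{\sin\theta}^j\,\abs{p^{(j)}(\cos\theta)}\le Cn^j\norm p_0,\qquad
\norm p_j\le C\max_\theta\Big(\frac{n}{\rho_n(\theta)}\Big)^j\abs{p(\cos\theta)} .
\]
\end{theorem}

We also recall that $\abs{\alpha_n[f]}\le Cn^{-j}\norm f_j$ for $n\ge1$, and that $T_n^{(j)}(1)\ge cn^{2j}$ for $n\ge j$. A derivative therefore costs between $n$ and $n^2$. The next lemma describes the intermediate scales.

\begin{lemma}\label{lem:scales}
Let $1\le L\le M$, and let $k$ range over the integers of one parity.
\begin{enumerate}
\item Let $p=\sum c_kT_k$, where the $c_k$ vanish outside an interval of length $L$ contained in $[0,2M]$. If $\sum c_kk^r=0$ for all integers $0\le r<2j$, then
\[
\norm p_j\le C(ML)^j\abs p_* .
\]
\item Let $M\ge4j+4$, and let $b\in C^\infty(\mathbb R)$ be supported in $[M/2,2M]$, with $\abs{b^{(r)}}\le L^{-r}$ for $0\le r\le j$. Then
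\[
\Big|\sum b(k)\alpha_k[f]\Big|\le CM(ML)^{-j}\norm f_j,\qquad f\in C^j .
\]
\end{enumerate}
The constants depend only on $j$.
\end{lemma}

Lemma~\ref{lem:scales} is proved in Appendix~\ref{apx:scales}.

\section{Matrix polynomial expansions}\label{sec:main}

We first define the smoothness thresholds of an expansion. We then find the optimal thresholds when $\deg p_n=n$, and finally study the effect of slightly larger degrees.

\subsection{Definition and convergence}

\begin{definition}[Polynomial expansion]
An expansion is a sequence $(p_n,\varphi_n)_{n\ge0}$ of polynomials $p_n$ and linear functionals $\varphi_n$ on $\Pol$ such that $\varphi_n(p_k)=\delta_{nk}$. Its partial sums are
\[
\SN(f)=\sum_{n=0}^N\varphi_n(f)p_n .
\]
The expansion has excess at most $d$, where $d\ge0$ is an integer, if $\deg p_n\le n+d$ for all $n$. It is graded if this holds with $d=0$.
\end{definition}

Every basis of $\Pol$, together with its coordinate functionals, is an expansion. Orthogonal and Sobolev orthogonal polynomial series are graded expansions, and so are Newton interpolation series. Let $J_m(\lambda)$ be the Jordan block of size $m$ with eigenvalue $\lambda$. For matrices, $\norm\cdot$ is the spectral norm.

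\begin{definition}[Smoothness threshold]
Let $m\ge1$ be an integer and let $\ell\ge0$ be real. A number $s\ge m-1$ is sufficient for $(m,\ell)$ if the $\varphi_n$ extend to bounded functionals on $C^s$ so that, for every $f\in C^s$,
\begin{equation}\label{eq:sufficient}
\sup_{\lambda\in[-1,1]}\norm{\SN(f)(J_m(\lambda))-f(J_m(\lambda))}=o(N^{-\ell}).
\end{equation}
The infimum of the sufficient numbers, possibly infinite, is denoted by $\sigma(m,\ell)$. We put $\sigma(m)=\sigma(m,0)$.
\end{definition}

Every $s>\sigma(m,\ell)$ is sufficient. Whenever a block size $m$ is given, we write $j=m-1$. The $r$th superdiagonal of $g(J_m(\lambda))$ has the entries $g^{(r)}(\lambda)/r!$, so the left-hand side of \eqref{eq:sufficient} is comparable to $\norm{\SN(f)-f}_j$. Moreover, let $A=Z^{-1}JZ$ have spectrum in $[-1,1]$, where the Jordan form $J$ has blocks of size at most $m$. Then
\[
\norm{\SN(f)(A)-f(A)}\le e\,\norm{Z}\norm{Z^{-1}}\,\norm{\SN(f)-f}_j .
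\]
Thus \eqref{eq:sufficient} is equivalent to an error bound that depends on $A$ only through $m$ and the condition number of $Z$, as in the Jordan form analysis of \cite{ss}.

If $s$ is sufficient for $(m,\ell)$, we can apply the uniform boundedness principle to the operators $f\mapsto(N+1)^\ell(f-\SN(f))$ from $C^s$ to $C^j$. Subtracting consecutive partial sums gives
\begin{equation}\label{eq:term}
\norm{p_n}_j\,\abs{\varphi_n(f)}\le C(n+1)^{-\ell}\norm f_s,\qquad f\in\Pol,\quad n\ge0 .
\end{equation}
This is the only consequence of convergence that our lower bounds use.

\subsection{The optimal graded expansions}

For real $a$ write $(1-w)^a=\sum_{\nu\ge0}c^{(a)}_\nu w^\nu$. The \emph{difference expansion of order $\gamma\ge0$} is the graded expansion with basis
\begin{equation}\label{eq:difference}
p_n=\sum_{0\le\nu\le n/2}c_\nu^{(\gamma)}T_{n-2\nu}.
\end{equation}
Since $(1-w)^\gamma(1-w)^{-\gamma}=1$, its coordinate functionals are
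\begin{equation}\label{eq:differencedual}
\varphi_n(f)=\sum_{\nu\ge0}c_\nu^{(-\gamma)}\alpha_{n+2\nu}[f],\qquad f\in\Pol,\quad n\ge1 .
\end{equation}
Order $0$ is the Chebyshev expansion. For $n\ge4$, orders $1$ and $2$ give $T_n-T_{n-2}$ and $-4(1-x^2)T_{n-2}$, the polynomials considered in \cite{heinrichs,shen,zb}. Define
\[
\sigma_\gamma(m,\ell)=\max\Big\{j+\ell,\ \ 2j+\ell-\gamma,\ \ \frac{j+\ell+\gamma-1}{2}\Big\},\qquad j=m-1 .
\]

\begin{theorem}\label{thm:difference}
Let $\gamma\ge0$ and assume that $\mu=\min\{s-j,\ s+\gamma-2j,\ 2s+1-\gamma-j\}$ is positive. Then the difference expansion of order $\gamma$ satisfies
\begin{equation}\label{eq:differenceerror}
\norm{f-\SN(f)}_j\le C(N+1)^{-\mu}\log(N+2)\,\norm f_s,\qquad f\in\Pol,\quad N\ge0 .
\end{equation}
Consequently, its thresholds satisfy $\sigma(m,\ell)\le\sigma_\gamma(m,\ell)$ for all $m$ and $\ell$.
\end{theorem}

The proof is in Appendix~\ref{apx:difference}. We now show that this family accounts for all that a graded expansion can achieve.

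\begin{theorem}\label{thm:graded}
For every graded expansion there is a number $\gamma\ge1$ such that
\[
\sigma(m,\ell)\ge\sigma_\gamma(m,\ell)\qquad\text{for all }m\ge1\text{ and }\ell\ge0 .
\]
\end{theorem}

\begin{proof}
We may assume that some threshold is finite. The $p_n$ are linearly independent, so $\deg p_n=n$. We normalize them so that $p_n-T_n$ has degree less than $n$. Then $\varphi_n$ vanishes on polynomials of degree less than $n$, and $\varphi_n(T_n)=1$.

Let $s$ be sufficient for $(m,\ell)$, and put $r=\lfloor s\rfloor+1$. For $n\ge4r$ consider
\[
q=\sum_{\nu=0}^{2r}(-1)^\nu\binom{2r}{\nu}T_{n-2\nu}.
\]
We have $\varphi_n(q)=1$. The first part of Lemma~\ref{lem:scales} and interpolation give $\norm q_s\le Cn^s$. We insert $q$ in \eqref{eq:term}, and we also use $1=\alpha_n[p_n]\le Cn^{-j}\norm{p_n}_j$. This gives, for all $n\ge0$,
\begin{equation}\label{eq:size}
c(n+1)^j\le\norm{p_n}_j\le C(n+1)^{s-\ell},\qquad\text{and hence}\quad s\ge j+\ell .
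\end{equation}

Next, let $s'$ be sufficient for $(m',\ell')$, and put $j'=m'-1$. We claim that
\begin{equation}\label{eq:pair}
2j+\ell-s\le 2s'+1-j'-\ell' .
\end{equation}
By \eqref{eq:term}, \eqref{eq:size} and Markov's inequality, $\abs{\varphi_n(T_N)}\le C(n+1)^{-j'-\ell'}N^{2s'}$. Therefore
\[
cN^{2j}\le\norm{T_N}_j\le\sum_{n\le N}\abs{\varphi_n(T_N)}\norm{p_n}_j\le CN^{2s'}\sum_{n\le N}(n+1)^{a},\qquad a=s-\ell-j'-\ell' .
\]
If $a\ge-1$, letting $N\to\infty$ gives $2j\le2s'+a+1$, which is \eqref{eq:pair}. If $a<-1$, then \eqref{eq:size} gives
\[
2j+\ell-s\le j\le s-\ell<j'+\ell'\le2s'-j'-\ell',
\]
and \eqref{eq:pair} holds again.

Let $\gamma$ be the infimum of the right-hand side of \eqref{eq:pair} over all such $s',m',\ell'$. By \eqref{eq:size}, $\gamma\ge1$. Whenever $s$ is sufficient for $(m,\ell)$, we now have $2j+\ell-s\le\gamma\le2s+1-j-\ell$ and $s\ge j+\ell$. These three inequalities say that $s\ge\sigma_\gamma(m,\ell)$.
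\end{proof}

\begin{corollary}\label{cor:exact}
For $\gamma=0$ and for every $\gamma\ge1$, the thresholds of the difference expansion of order $\gamma$ are exactly $\sigma_\gamma(m,\ell)$. If $\gamma,\gamma'\ge1$ and $\sigma_{\gamma'}\le\sigma_\gamma$ for all $m$ and $\ell$, then $\gamma'=\gamma$.
\end{corollary}

\begin{proof}
In the second statement, large $m$ gives $\gamma'\ge\gamma$, and $(m,\ell)=(1,0)$ gives $\gamma'\le\gamma$. For the expansion of order $\gamma\ge1$, Theorems~\ref{thm:difference} and~\ref{thm:graded} give $\sigma_{\gamma'}\le\sigma\le\sigma_\gamma$ with some $\gamma'\ge1$, so $\sigma=\sigma_\gamma$. For $\gamma=0$, inequality \eqref{eq:size} with $p_n=T_n$ gives $s\ge2j+\ell=\sigma_0(m,\ell)$.
\end{proof}

\begin{remark}
Order $1$ has the same thresholds as the Chebyshev expansion when $m=1$, and saves one derivative for every $m\ge2$ and every rate. If $m$ is known in advance, order $\gamma=m$ attains $m-1+\ell$, the least threshold of any graded expansion. Any saving beyond one derivative is paid for on diagonalizable matrices: Theorem~\ref{thm:graded} gives $\gamma\le2\sigma(1)+1$, and so $\sigma(m)\ge2m-3-2\sigma(1)$.
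\end{remark}

\subsection{Relaxing the degree requirement}

The proof of Theorem~\ref{thm:graded} uses that $\varphi_n$ is the leading coefficient on $\Pol_n$. This fails for a positive excess, and so does the conclusion. Put
\[
\kappa_d=2^{1/(d+1)} .
\]

\begin{theorem}\label{thm:construction}
\mbox{}
\begin{enumerate}
\item[(i)] For every integer $d\ge1$ there is an expansion of excess at most $d$ with $\sigma(m)\le\kappa_d(m-1)+4$ for all $m$.
\item[(ii)] For every nondecreasing unbounded sequence $\omega(n)$ of nonnegative integers, there is an expansion with $\deg p_n\le n+\omega(n)$ for all $n$ and $\sigma(m)\le m+3$ for all $m$.
\end{enumerate}
In both cases the $p_n$ form a basis of $\Pol$, and each $\varphi_n$ is a finite combination of Chebyshev coefficients. The series converges absolutely in $C^{m-1}$ for every $f\in C^s$, where $s=\lfloor\kappa_d(m-1)\rfloor+4$ in case (i) and $s=m+3$ in case (ii).
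\end{theorem}

The proof is in Appendix~\ref{apx:construction}. We outline it here for $d=1$, ignoring fixed powers of $n$. Choose a sparse set of degrees, with spacing $L$ near $n$, and keep $T_n$ for these degrees. From every other $T_n$ subtract its polynomial extrapolation, \emph{in the variable $n$}, from the sparse set. By Lemma~\ref{lem:scales}, the terms of the two kinds in the expansion of $f\in C^s$ have $C^j$ norms at most
\[
n^{2j}(nL)^{-s}\qquad\text{and}\qquad (nL)^jn^{-s}.
\]
With $nL=n^{\sqrt2}$, both are small once $s>\sqrt2\,j$. The extrapolation uses only one degree larger than $n$, and an orthogonal change of basis then brings the excess down to one.

\subsection{Bounds which hold for every expansion of bounded excess}

We now prove that the factor $\kappa_d$ cannot be improved. If $\sigma(1)=\infty$, then all thresholds are infinite, so we exclude this case.

\begin{theorem}\label{thm:lower}
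Every expansion of excess at most $d$ with $\sigma(1)<\infty$ satisfies
\[
\sigma(m)\ge\kappa_d(m-1)-(d+1)\big(2\sigma(1)+3\big)-3,\qquad m\ge1 .
\]
\end{theorem}

Throughout this subsection we normalize $\norm{p_n}_0=1$ and put $r=\lfloor\sigma(1)\rfloor+1$. By \eqref{eq:term} and Markov's inequality,
\begin{equation}\label{eq:crude}
\abs{\varphi_n(f)}\le CM^{2r}\abs f_*,\qquad f\in\Pol_{2M},\quad n\ge0 .
\end{equation}
The excess enters through the space $V_N=\spn\{p_0,\ldots,p_N\}$, which has codimension $d$ in $\Pol_{N+d}$. We first show that every long interval of indices contains a polynomial with large derivatives.

\begin{lemma}\label{lem:heavy}
Fix $j$. For all sufficiently large integers $L$, and all integers $M\ge4L$ and $N\in[3M/4,M]$, there is an index $n\in(N-L,N]$ such that
\[
\norm{p_n}_j\ge cM^{-2r-2}(ML)^j .
\]
\end{lemma}

\begin{proof}
Fix a $(d+1)$-dimensional space of smooth functions supported in $(-1/2,0)$. For $b$ in this space put
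\[
f=\sum_k b\Big(\frac{k-N}{L}\Big)T_k\in\Pol_N .
\]
The condition $f\in V_N$ amounts to $d$ linear equations, so it holds for some $b$ with $\int b^2=1$. The normalized functions $b$ form a compact set, and all constants below are uniform over it.

Let $g=\sum_{N-L<n\le N}\varphi_n(f)p_n$. Then $f-g\in V_{N-L}\subset\Pol_{N-L+d}$. If $L\ge2d$, it follows that $\alpha_k[g]=\alpha_k[f]$ for $k>N-L/2$. For large $L$, the second part of Lemma~\ref{lem:scales}, applied to each parity, gives
\[
\frac L2\le\sum_kb\Big(\frac{k-N}L\Big)^2=\sum_kb\Big(\frac{k-N}L\Big)\alpha_k[g]\le CM(ML)^{-j}\norm g_j .
\]
On the other hand, $\abs f_*\le CL$, so \eqref{eq:crude} gives $\norm g_j\le CL^2M^{2r}\max_{N-L<n\le N}\norm{p_n}_j$. Since $L\le M$, the lemma follows.
\end{proof}

If $p_n$ has large derivatives, then by \eqref{eq:term} we can lower the degree of a polynomial while hardly changing the value of $\varphi_n$ on it. Doing this at $d+1$ scales will produce too many independent functionals that vanish on one space $V_N$.

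\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that $\sigma(m)<\infty$, and put $s=\lfloor\sigma(m)\rfloor+1$. Fix $1<\kappa<\kappa_d$ and let $\delta=\kappa j-s$. It suffices to prove
\begin{equation}\label{eq:delta}
\delta\le(d+1)(2r+1)+2,
\end{equation}
since the theorem then follows by letting $\kappa\to\kappa_d$. Suppose that \eqref{eq:delta} is false.

\emph{Choice of indices.} Let $M$ be a large integer and put $L_t=\lfloor M^{\kappa^t-1}\rfloor$ for $0\le t\le d+1$. Then $L_0=1$, $L_1\to\infty$ and $L_{d+1}=o(M)$. Starting from $n_{d+1}=M$, we apply Lemma~\ref{lem:heavy} with $N=n_{t+1}-1$ and $L=L_{t+1}$, for $t=d,\ldots,0$. We obtain indices $n_0<\cdots<n_d$, all equal to $M-o(M)$, such that
\[
n_{t+1}-L_{t+1}\le n_t<n_{t+1},\qquad\norm{p_{n_t}}_j\ge cM^{\kappa^{t+1}j-2r-2}.
\]
By \eqref{eq:term},
\begin{equation}\label{eq:flat}
\abs{\varphi_{n_t}(f)}\le CM^{2r+2-\kappa^{t+1}j}\norm f_s,\qquad f\in\Pol,\quad 0\le t\le d .
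\end{equation}

\emph{Lowering the degrees.} For $0\le t\le d$ we define a linear map $R_t$ on $\Pol_{n_t+d}$. If $k\le n_t+d-2L_t$, let $R_tT_k=T_k$. For the remaining $k$, let
\[
R_tT_k=T_k-\sum_{\nu=0}^{2s}(-1)^\nu\binom{2s}{\nu}T_{k-2\nu L_t}.
\]
The term $T_k$ cancels. The sum satisfies the hypothesis of the first part of Lemma~\ref{lem:scales}, with $s$ in place of $j$ and $L=4sL_t$. Hence
\begin{equation}\label{eq:reduction}
\deg R_tf\le n_t+d-2L_t,\qquad\abs{R_tf}_*\le4^s\abs f_*,\qquad\norm{f-R_tf}_s\le CM^{\kappa^ts}\abs f_* .
\end{equation}
For $t\ge1$ we have $n_t-2L_t\le n_{t-1}$, so $R_t$ maps into the domain of $R_{t-1}$. We can therefore define
\[
h_t=R_0R_1\cdots R_t\,p_{n_t}\in\Pol_{n_0-1+d},\qquad0\le t\le d .
\]
Since $\norm{p_{n_t}}_0=1$, we have $\abs{p_{n_t}}_*\le CM$. Repeated use of \eqref{eq:reduction} gives
\[
\abs{h_t}_*\le CM,\qquad\norm{h_t-p_{n_t}}_s\le CM^{1+\kappa^ts}.
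\]

\emph{A determinant.} Consider the matrix $G_{ut}=\varphi_{n_u}(h_t)$, $0\le u,t\le d$. By \eqref{eq:crude}, all its entries are $O(M^{2r+1})$. For $u\ge t$, inequality \eqref{eq:flat} gives
\[
\abs{G_{ut}-\varphi_{n_u}(p_{n_t})}\le CM^{2r+3+\kappa^us-\kappa^{u+1}j}=CM^{2r+3-\kappa^u\delta}\le CM^{2r+3-\delta}.
\]
By biorthogonality, the diagonal entries tend to $1$ and the entries below the diagonal are $O(M^{2r+3-\delta})$. Every term of the determinant other than the diagonal product contains an entry below the diagonal. Since \eqref{eq:delta} is false,
\[
\det G=1+O\big(M^{2r+3-\delta+d(2r+1)}\big)\longrightarrow1 .
\]
For large $M$, the $d+1$ functionals $\varphi_{n_0},\ldots,\varphi_{n_d}$ are therefore linearly independent on $\Pol_{n_0-1+d}$. But all of them vanish on $V_{n_0-1}$, which has codimension $d$ in that space. This contradiction proves \eqref{eq:delta}.
\end{proof}

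Combining Theorems~\ref{thm:construction} and~\ref{thm:lower}, and using the Chebyshev expansion for $d=0$, we obtain our main conclusion.

\begin{corollary}
Among all expansions of excess at most $d$, the minimum of $\liminf_{m\to\infty}\sigma(m)/m$ is $2^{1/(d+1)}$. For a nondecreasing sequence $\omega$ of nonnegative integers, an expansion with $\deg p_n\le n+\omega(n)$ and $\sigma(m)=m+O(1)$ exists if and only if $\omega$ is unbounded.
\end{corollary}

\section{Examples}\label{sec:examples}

We illustrate the results on graded expansions by two exact calculations.

\subsection{Small Jordan blocks}

Table~\ref{tab:small} lists the thresholds given by Corollary~\ref{cor:exact}. The second row is nowhere worse than the first. From there on, each gain for large blocks comes with a loss for small ones.

\begin{table}[ht]\centering
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
Block size $m$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline\hline
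$\gamma=0$ (Chebyshev) & 0 & 2 & 4 & 6 & 8 & 10\\ \hline
$\gamma=1$ & 0 & 1 & 3 & 5 & 7 & 9\\ \hline
$\gamma=2$ & 1/2 & 1 & 2 & 4 & 6 & 8\\ \hline
$\gamma=3$ & 1 & 3/2 & 2 & 3 & 5 & 7\\ \hline
$\gamma=5$ & 2 & 5/2 & 3 & 7/2 & 4 & 5\\ \hline
\end{tabular}
\caption{The thresholds $\sigma(m)$ of several difference expansions.}
\label{tab:small}
\end{table}

\subsection{A divergent matrix Chebyshev expansion}

Let $f(x)=\abs x^3$ and $A=J_3(1)$. For even $n\ge2$ we have
\[
\alpha_n[f]=\frac{24(-1)^{n/2}}{\pi(n^2-1)(n^2-9)},\qquad T_n''(1)=\frac{n^2(n^2-1)}3 .
\]
The upper right entry of $\alpha_n[f]T_n(A)$ is $\alpha_n[f]T_n''(1)/2$, whose modulus tends to $4/\pi$ along even $n$. Thus the matrix Chebyshev expansion diverges. On the other hand, $f\in C^s$ for every $s<3$, and $\sigma_2(3,\ell)=2+\ell$. The difference expansion of order $2$ therefore converges to $f(A)$, with error $o(N^{-\ell})$ for every $\ell<1$. The same holds for every matrix with spectrum in $[-1,1]$ and Jordan blocks of size at most $3$.

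\begin{appendices}

\section{Complementary proofs}\label{apx}

\subsection{Proof of Lemma~\ref{lem:scales}}\label{apx:scales}

\begin{proof}
For the first part, assume $\abs p_*=1$. The polynomial $U(z)=\sum c_kz^k$ vanishes to order $2j$ at $1$, and by parity also at $-1$. Dividing by $z^2-1$ replaces the coefficients by partial sums, so it multiplies their $\ell^1$ norm by at most $L$. Hence $U(z)=(z-z^{-1})^{2j}V(z)$, where $V$ is a polynomial of degree at most $2M$ whose coefficients have $\ell^1$ norm at most $L^{2j}$. Taking real parts on the unit circle gives
\[
p=(1-x^2)^jP,\qquad\deg P\le2M,\qquad\norm P_0\le4^jL^{2j}.
\]
Let $x=\cos\theta$ and $0\le r\le j$. If $\abs{\sin\theta}\ge1/L$, Bernstein's inequality for $p$ gives $\abs{p^{(r)}(x)}\le C(ML)^j$. Otherwise, the Leibniz rule and Bernstein's inequality for $P$ give
\[
\abs{p^{(r)}(x)}\le C\sum_{i\le r}\abs{\sin\theta}^{2i}\abs{P^{(i)}(x)}\le CL^{2j}\sum_{i\le r}(M/L)^i\le C(ML)^j .
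\]

For the second part, we use the identity $2k\alpha_k[f]=\alpha_{k-1}[f']-\alpha_{k+1}[f']$, $k\ge1$. It gives
\[
\sum b(k)\alpha_k[f]=\sum\tilde b(k)\alpha_k[f'],\qquad\tilde b(y)=\frac{b(y+1)}{2(y+1)}-\frac{b(y-1)}{2(y-1)},
\]
where the second sum is over the other parity. By the mean value theorem and $L\le M$, we have $\abs{\tilde b^{(r)}}\le C(ML)^{-1}L^{-r}$ for $r<j$. The support grows by at most one on each side. After $j$ such steps, during which the support stays in $[M/4,3M]$, we have $O(M)$ terms, each bounded by $C(ML)^{-j}\norm{f^{(j)}}_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:difference}}\label{apx:difference}

We estimate a dyadic block of the expansion pointwise and then apply Dzyadyk's inequality.

\begin{proof}
Let $f\in\Pol$ with $\norm f_s=1$. Note that $\mu>0$ implies $s>j\ge0$ and $2s+1-\gamma>0$.

\emph{Two preliminary bounds.} For a fixed $g\in C_c^\infty(\mathbb R)$ and $M\ge1$, Poisson summation gives
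\begin{equation}\label{eq:kernel}
\Big|\sum_{k\in\mathbb Z}g(k/M)e^{\ii k\xi}\Big|\le C_RM(1+M\abs\xi)^{-R},\qquad\abs\xi\le\pi,\quad R>0 .
\end{equation}
For real $a$, the modulus of $(1-e^{-2/M-2\ii\theta})^a$ is comparable to $\rho_M(\theta)^a$. Also, $\rho_M(\theta-\xi)$ and $\rho_M(\theta)$ differ by a factor of at most $1+M\abs\xi$. We convolve this power with the kernel \eqref{eq:kernel} of the function $y\mapsto e^{-y}g(-y/2)$, and obtain
\begin{equation}\label{eq:symbol}
\Big|\sum_{\nu\ge0}c^{(a)}_\nu g(\nu/M)e^{-2\ii\nu\theta}\Big|\le C\rho_M(\theta)^a .
\end{equation}

Let $\eta$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\zeta(y)=\eta(y)-\eta(2y)$ for $y>0$, and $\zeta(y)=0$ otherwise. Then $\sum_M\zeta(k/M)=1$ for $k\ge1$, where $M$ runs over $1,2,4,\ldots$. We claim that
\begin{equation}\label{eq:piece}
F_M(\theta)=\sum_{k\ge1}\zeta(k/M)\alpha_k[f]e^{\ii k\theta}\qquad\text{satisfies}\qquad\abs{F_M(\theta)}\le CM^{-s}\rho_M(\theta)^s .
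\end{equation}
This is clear for $M\le2s$. For larger $M$, the function $F_M$ does not change if we subtract from $f$ its Taylor polynomial of degree $\lfloor s\rfloor$ at $\cos\theta$. The remainder at $\cos(\theta-\xi)$ is at most $C\abs\xi^s(\abs{\sin\theta}+\abs\xi)^s$, and integrating against the kernel \eqref{eq:kernel} of $\zeta$ proves \eqref{eq:piece}.

\emph{The coefficients.} Let $N$ be a power of two, let $E\subset[N,2N)$ be an interval of integers, and put
\[
H_E(\theta)=\sum_{n\in E}\varphi_n(f)e^{\ii n\theta},\qquad\rho=\rho_N(\theta).
\]
By \eqref{eq:differencedual}, $\varphi_n(f)$ is the sum over dyadic $M\ge N$ of the $n$th Fourier coefficients of
\[
G_M(\xi)=F_M(\xi)\sum_{\nu\ge0}c_\nu^{(-\gamma)}\eta(\nu/M)e^{-2\ii\nu\xi}.
\]
By \eqref{eq:symbol} and \eqref{eq:piece}, $\abs{G_M}\le CM^{-s}\rho_M^{s-\gamma}$. The usual bound for the Dirichlet kernel gives
\[
\abs{H_E(\theta)}\le C\sum_{M\ge N}M^{-s}\int_{\theta-\pi}^{\theta+\pi}\min\{N,\abs{\theta-\xi}^{-1}\}\,\rho_M(\xi)^{s-\gamma}\,d\xi .
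\]
The set where $\rho_M(\xi)\ge\rho/4$ contributes at most $C\log(2N)(1+\rho^{s-\gamma})$ to the integral. On the remaining set the minimum is at most $4/\rho$. Indeed, either $\rho\le2/N$, or $\abs{\sin\theta}\ge\rho/2$ and hence $\abs{\theta-\xi}\ge\rho/4$. The integral of $\rho_M^{s-\gamma}$ over this set is at most
\[
C\int_{1/M}^{\rho}y^{s-\gamma}\,dy\le C\log(2M)\big(\rho^{s-\gamma+1}+M^{\gamma-s-1}\big).
\]
Summing over $M$, we obtain
\begin{equation}\label{eq:H}
\abs{H_E(\theta)}\le C\log(2N)\Big(N^{-s}(1+\rho^{s-\gamma})+N^{\gamma-1-2s}\rho^{-1}\Big).
\end{equation}

\emph{A block of the expansion.} Let $P=\sum_{n\in E}\varphi_n(f)p_n$. In \eqref{eq:difference} write $c^{(\gamma)}_\nu=c_\nu^{(\gamma)}\eta(4\nu/N)+e_\nu$, and split $P=P_1+P_2$ accordingly. Since $\eta(4\nu/N)=0$ for $\nu\ge N/2$,
\[
P_1(\cos\theta)=\operatorname{Re}\Big(H_E(\theta)\sum_{\nu\ge0}c_\nu^{(\gamma)}\eta(4\nu/N)e^{-2\ii\nu\theta}\Big),
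\]
and \eqref{eq:symbol} gives $\abs{P_1(\cos\theta)}\le C\rho^\gamma\abs{H_E(\theta)}$.

The sequence $e_\nu$ vanishes for $\nu\le N/4$. Since $c_\nu^{(\gamma)}=O(\nu^{-\gamma-1})$ and $c_\nu^{(\gamma)}-c_{\nu-1}^{(\gamma)}=c_\nu^{(\gamma+1)}=O(\nu^{-\gamma-2})$, its total variation is $O(N^{-\gamma-1})$. The coefficient of $T_k$ in $P_2$ is the sum of $\varphi_n(f)e_{(n-k)/2}$ over $n\in E$ with $n\ge k$ and $n\equiv k$. The sum of $\varphi_n(f)$ over one parity in an interval $E'\subset E$ equals $(H_{E'}(0)\pm H_{E'}(\pi))/2$. Summation by parts and \eqref{eq:H} therefore bound each coefficient of $P_2$ by $CN^{-\gamma-1}\log(2N)(N^{-s}+N^{\gamma-2s})$. Hence $\norm{P_2}_0\le C\log(2N)(N^{-s-\gamma}+N^{-2s})$. As $\rho\ge1/N$, the two bounds combine to
\[
\abs{P(\cos\theta)}\le C\log(2N)\Big(N^{-s}\rho^\gamma+N^{-s}\rho^s+N^{\gamma-1-2s}\rho^{\gamma-1}\Big).
\]
Multiply by $(N/\rho)^j$. Each of the three terms is monotone in $\rho$, and so is largest at an end of the interval $[1/N,2]$. Dzyadyk's inequality gives
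\[
\norm P_j\le C\log(2N)\big(N^{j-s}+N^{2j-\gamma-s}+N^{2j-2s}+N^{j+\gamma-1-2s}\big)\le CN^{-\mu}\log(2N).
\]

The tail of the expansion of $f$ is a sum of such blocks, at most one for each dyadic interval, and \eqref{eq:differenceerror} follows. Finally, if $s'>s>\sigma_\gamma(m,\ell)$, then $\mu>\ell$. The functionals and the estimate \eqref{eq:differenceerror} extend to the closure of $\Pol$ in $C^s$, which contains $C^{s'}$. So $s'$ is sufficient for $(m,\ell)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:construction}}\label{apx:construction}

We treat both cases together. We define nested sets of degrees and extrapolation operators between them. These yield a basis with the required estimates, which we then modify to control the degrees. Subtracting a prediction made from a coarser grid is the idea behind interpolating wavelets and the lifting scheme \cite{donoho,sweldens}. Here it is applied to the degree, with a prediction that is almost one-sided.

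\emph{The scales.} In case (i) let $D(x)\equiv d$. In case (ii) choose a nondecreasing $C^1$ function $D\ge0$ on $[0,\infty)$ that tends to infinity so slowly that
\[
D(2n)\le\min\{n,\omega(n)\}\quad(n\ge0),\qquad D'(x)\le\frac1{(x+3)\log(x+3)} .
\]
In both cases $D(x)=O(\log\log x)$. For integers $t\ge0$ put
\[
\kappa(x)=2^{1/(D(x)+1)},\qquad L_t(x)=x^{\kappa(x)^t-1},\qquad\Lambda(x)=\exp\big((\log\log x)^2\big).
\]
Let $x_t$ be the least $x\ge1$ with $D(x)\ge t$, and let $x_t=\infty$ if there is none. In case (ii), $x_t/x_{t-1}\to\infty$.

From now on, the word ``large'' and all asymptotic notation are uniform in $t$. For $1\le t\le D(x)$ we have $\kappa(x)^{t+1}\le2$, and for large $x$,
\begin{equation}\label{eq:scales}
(\log L_t)'(x)=O(1/x),\qquad
\min\Big\{\frac{L_t(x)}{L_{t-1}(x)},\ \frac{x}{L_t(x)}\Big\}\ge x^{\kappa(x)-1}\ge\exp\Big(\frac{c\log x}{\log\log x}\Big).
\end{equation}
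The last quantity grows faster than every power of $\Lambda(x)$. Moreover, $\Lambda(x)^{D(x)}=x^{o(1)}$.

\emph{The grids.} Let $\Gamma_0=\{0,1,2,\ldots\}$. For $t\ge1$, put $\Gamma_t=\emptyset$ if $x_t=\infty$. Otherwise let $\tau_{-1}$ be the first point of $\Gamma_{t-1}$ in $[x_t,\infty)$. Given $\tau_i$, let $\tau_{i+1}$ be the first point of $\Gamma_{t-1}$ that exceeds $\tau_i+L_t(\tau_i)$ and has parity opposite to that of $\tau_i$. Put $\Gamma_t=\{\tau_0,\tau_1,\ldots\}$. We suppress the dependence of $\tau_i$ on $t$.

The gap $\tau_{i+1}-\tau_i$ exceeds $L_t(\tau_i)$ by at most two gaps of $\Gamma_{t-1}$. By \eqref{eq:scales} and induction on $t$,
\begin{equation}\label{eq:gaps}
L_t(\tau_i)<\tau_{i+1}-\tau_i\le2L_t(\tau_i)\qquad\text{for large }\tau_i .
\end{equation}
In case (ii) this gives $\min\Gamma_t\le(1+o(1))\max\{x_t,\min\Gamma_{t-1}\}$ as $t\to\infty$. Since $x_t/x_{t-1}\to\infty$, it follows that $\min\Gamma_t=(1+o(1))x_t$.

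\emph{The extrapolation.} Fix a smooth nondecreasing function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $i\ge0$ put
\[
\chi_i(y)=h\Big(\frac{y-\tau_{i-1}}{\tau_i-\tau_{i-1}}\Big)-h\Big(\frac{y-\tau_i}{\tau_{i+1}-\tau_i}\Big).
\]
Then $\chi_i$ vanishes outside $(\tau_{i-1},\tau_{i+1})$, and $\sum_i\chi_i=1$ on $[\tau_0,\infty)$. Let $K_i=\lceil\log\log(\tau_i+3)\rceil$. For a parity $\varepsilon$, let $X_i^\varepsilon$ consist of the $K_i$ largest points of parity $\varepsilon$ among $\tau_0,\ldots,\tau_i$, or of all of them if there are fewer. For $\tau\in X_i^\varepsilon$, let $\pi_{i,\tau}$ be the Lagrange fundamental polynomial of $\tau$ for the nodes $X_i^\varepsilon$. For $\tau\in\Gamma_t$ of parity $\varepsilon$, define a function $\psi_\tau^t$, and then a linear map $Q_t$ on $\Pol$, by
\[
\psi^t_\tau=\sum_{i:\ \tau\in X_i^\varepsilon}\chi_i\,\pi_{i,\tau},\qquad\qquad Q_tT_k=\sum_{\tau\in\Gamma_t,\ \tau\equiv k}\psi_\tau^t(k)\,T_\tau .
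\]
Each $\psi_\tau^t$ has compact support, since $K_i=o(i)$ for fixed $t$. If $\Gamma_t$ is empty, then $Q_t=0$.

\begin{lemma}\label{lem:Q}
Let $t\ge1$ and $\Gamma_t\ne\emptyset$, and fix an integer $r\ge0$.
\begin{enumerate}
\item[(a)] We have $Q_tT_k=T_k$ for $k\in\Gamma_t$, and $Q_tT_k=0$ for $k\le\tau_{-1}$. If $k<\tau_{i+1}$, then $Q_tT_k$ lies in the span of $T_{\tau_0},\ldots,T_{\tau_{i+1}}$.
\item[(b)] A large $y$ lies in the support of at most $\Lambda(y)$ of the functions $\psi_\tau^t$. For these functions,
\[
\abs{\tau-y}\le\Lambda(y)L_t(y),\qquad\abs{(\psi_\tau^t)^{(r)}(y)}\le\Lambda(y)L_t(y)^{-r}.
\]
\item[(c)] For large $y\ge2x_t$, each parity $\varepsilon$ and each $q\in\Pol_r$, we have $\sum_{\tau\equiv\varepsilon}\psi_\tau^t(y)q(\tau)=q(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $k=\tau_i$ only $\chi_i$ is nonzero, and $\tau_i$ is an interpolation node. This proves the first statement of (a). The other two follow from the supports of the $\chi_i$.

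For (b), let $y$ lie in the support of $\chi_i$, and write $K=K_i=O(\log\log y)$ and $L=L_t(y)$. By \eqref{eq:scales} and \eqref{eq:gaps}, the points of $X_i^\varepsilon$ are at least $cL$ apart and lie within $CKL$ of $y$. So $\pi_{i,\tau}$ is a product of fewer than $K$ linear factors, each of size at most $CK$ at $y$ and of slope at most $C/L$. Since $\abs{\chi_i^{(a)}}\le C_aL^{-a}$, the Leibniz rule gives $\abs{(\chi_i\pi_{i,\tau})^{(r)}(y)}\le(CK)^{K+r}L^{-r}$. At most three values of $i$ occur, and $(CK)^{K+r}=o(\Lambda(y))$.

In (c), the number of points of $\Gamma_t$ below $y$ tends to infinity with $y$, by \eqref{eq:gaps} and the estimate of $\min\Gamma_t$. Hence $X_i^\varepsilon$ has more than $r$ points whenever $\chi_i(y)\ne0$. Lagrange interpolation then reproduces $q$, and $\sum_i\chi_i(y)=1$.
\end{proof}

\emph{A first basis.} The \emph{type} of an index $n$ is the largest $t$ with $n\in\Gamma_t$. It is at most $D(n)$. For $n$ of type $t$, put
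\[
u_n=T_n-Q_{t+1}T_n .
\]
The subtracted terms have higher type, so the $u_n$ are linearly independent. Given $f\in\Pol$, let $f_0=f$ and $f_t=Q_tf_{t-1}$. Then $f_t$ is a combination of the $T_\tau$ with $\tau\in\Gamma_t$, and it vanishes for large $t$. In case (ii) this is because $\deg f_t$ grows at most geometrically, by \eqref{eq:gaps}, while $x_t/x_{t-1}\to\infty$. For $n$ of type $t$, let $\beta_n(f)$ be the coefficient of $T_n$ in $f_t$. By Lemma~\ref{lem:Q}(a), $f_t-f_{t+1}$ is the sum of $\beta_n(f)u_n$ over the indices of type $t$. Thus $f=\sum\beta_n(f)u_n$, so the $u_n$ form a basis of $\Pol$ with coordinate functionals $\beta_n$. Each $\beta_n$ is a finite combination of Chebyshev coefficients, and so is defined on all continuous functions.

\begin{lemma}\label{lem:u}
Fix integers $j,s\ge0$. For large $n$ of type $t$, with $\kappa=\kappa(n)$,
\[
\norm{u_n}_j\le n^{\kappa^{t+1}j+o(1)},\qquad\abs{\beta_n(f)}\le n^{1-\kappa^ts+o(1)}\norm f_s\quad(f\in C^s).
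\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Q}(b), $\deg u_n\le2n$ and $\abs{u_n}_*\le1+\Lambda(n)^2$. Suppose that $n\ge2x_{t+1}$. By parts (b) and (c) of that lemma, the first part of Lemma~\ref{lem:scales} applies to $u_n$, with $M=n$ and $L=2\Lambda(n)L_{t+1}(n)$. Since $nL_{t+1}(n)=n^{\kappa^{t+1}}$, this gives the first bound. Suppose next that $n<2x_{t+1}$. In case (i) we then have $t=d$, so $\kappa^{t+1}=2$. In case (ii) we have $D(n)\le t+2$, so $\kappa^{t+1}\ge2\kappa^{-2}=2-o(1)$. In both cases the first bound follows from Markov's inequality.

If $t=0$, then $\beta_n=\alpha_n$ and the second bound is clear. Let $t\ge1$. For a function $g$ on $\mathbb R$ put
\[
(I_ig)(y)=\sum_{\tau\in\Gamma_i,\ \tau\equiv n}\psi_\tau^i(y)g(\tau).
\]
The definition of $f_t$ gives
\[
\beta_n(f)=\sum_{k\equiv n}b(k)\alpha_k[f],\qquad b=I_1I_2\cdots I_{t-1}\psi_n^t .
\]
By Lemma~\ref{lem:Q}(b) and \eqref{eq:scales}, the function $b$ and all intermediate functions are supported within distance $CD(n)\Lambda(2n)L_t(n)=o(n)$ of $n$. For large $n$ we also have $n/2\ge2x_i$ for every $1\le i<t$, so Lemma~\ref{lem:Q}(c) applies to $I_i$ on $[n/2,2n]$.

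Let $g$ be smooth, let $0\le r\le s$, and let $y\in(n/2,2n)$. Denote by $q$ the Taylor polynomial of $g$ at $y$ of degree $r-1$, with $q=0$ if $r=0$. Near $y$ we have $I_iq=q$, whose $r$th derivative is zero. Therefore
\[
\abs{(I_ig)^{(r)}(y)}\le\sum_\tau\abs{(\psi_\tau^i)^{(r)}(y)}\,\abs{g(\tau)-q(\tau)}\le\Lambda(y)^{r+2}\sup\abs{g^{(r)}} .
\]
Applying this $t-1\le D(n)$ times gives $\abs{b^{(r)}}\le n^{o(1)}L_t(n)^{-r}$ for $r\le s$. The second part of Lemma~\ref{lem:scales}, with $M=n$ and $L=L_t(n)$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
We first correct the degrees. Let $\tau_i<\tau_{i+1}$, $i\ge-1$, be consecutive points of the sequence that defines $\Gamma_{t+1}$. The points $n_1<\cdots<n_w$ of $\Gamma_t$ that lie strictly between them have type $t$, and we call them a \emph{group}. Put $n_{w+1}=\tau_{i+1}$. By Lemma~\ref{lem:Q}(a), there is a vector $z\in\mathbb R^w$ such that
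\[
u_{n_b}-z_bT_{n_{w+1}}\in\Pol_{n_b},\qquad1\le b\le w .
\]
For $a=1,\ldots,w-1$ in turn, choose a unit vector $v_a\in\mathbb R^w$ that is supported in the first $a+1$ coordinates and is orthogonal to $z,v_1,\ldots,v_{a-1}$. This imposes $a$ equations on $a+1$ unknowns. Complete these vectors by $v_w$ to an orthonormal basis, and put
\[
p_{n_a}=\sum_{b=1}^wv_{a,b}\,u_{n_b},\qquad\varphi_{n_a}=\sum_{b=1}^wv_{a,b}\,\beta_{n_b}.
\]
Then $\deg p_{n_a}\le n_{a+1}$ for $1\le a\le w$. For an index $n$ that belongs to no group we have $u_n=T_n$, and we put $p_n=u_n$ and $\varphi_n=\beta_n$. As the changes of basis are orthogonal, the $p_n$ form a basis of $\Pol$ with coordinate functionals $\varphi_n$.

Suppose that $n\le N<\deg p_n$, where $n$ has type $t$. Then $n$ is the last point of $\Gamma_t$ in $[0,N]$. It also belongs to a group, so $n\ge x_{t+1}$ and $t+1\le D(N)$. There are therefore at most $D(N)$ such indices, and so
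\begin{equation}\label{eq:count}
\#\{n:\deg p_n\le N\}\ge N+1-D(N),\qquad N\ge0 .
\end{equation}

We next prove convergence. Let $\kappa_\infty=\lim\kappa(x)$, which is $\kappa_d$ in case (i) and $1$ in case (ii). Put $s=\lfloor\kappa_\infty j\rfloor+4$, so that $s-\kappa_\infty j>3$. The group of a large index $n$ has at most $n$ members. By \eqref{eq:scales}, the quantities $xL_t(x)$ and $xL_{t+1}(x)$ vary by a bounded factor over it. Lemma~\ref{lem:u} and the Cauchy--Schwarz inequality give
\[
\norm{p_n}_j\,\abs{\varphi_n(f)}\le n^{2-\kappa^t(s-\kappa j)+o(1)}\norm f_s\le n^{2-(s-\kappa_\infty j)+o(1)}\norm f_s .
\]
The same bound holds for indices outside the groups, and it is summable. Thus $\sum\varphi_n(f)p_n$ converges absolutely in $C^j$ and defines a bounded operator from $C^s$ to $C^j$. This operator is the identity on $\Pol$, which is dense in $C^s$. Hence the sum equals $f$ for every $f\in C^s$, in any order of the terms.

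Finally, we renumber the pairs $(p_n,\varphi_n)$ in order of nondecreasing degree. By \eqref{eq:count}, $\deg p_n\le N$ whenever $N-D(N)\ge n$. In case (i) we take $N=n+d$. In case (ii) we take $N=n+\min\{n,\omega(n)\}$, for which $D(N)\le D(2n)\le N-n$.
\end{proof}

\end{appendices}

\end{document}
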